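# A short proof of the critical initialisation conditions for surrogates of binary neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Stamatescu, Gerace, Lucibello, Fuss and White determined, in infinite-width mean field theory, when three continuous surrogates of a stochastic binary network can be initialised at criticality. We give one short proof of their three claims, starting from the forward pass. It follows the mean squared distance between two signals, whose gain across a layer is given by the chain rule. No correlation recursion, Gaussian integration by parts or numerical solution is needed. The equations for the deterministic surrogate are proved for Lipschitz activations into $[-1,1]$ that are $C^1$ and unsaturated near the origin. We also solve them in the main cases, treating zero variance as a limit, as the original paper does. For $\tanh$, the only critical point has zero biases and weight means $\pm1$. For the error function obtained by exactly integrating a sign neuron, there is none. These solutions correct a numerical remark in the original paper.

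## 1 Introduction

A network with weights in $\{\pm1\}$ has no gradient to follow. One remedy is to make the weights random, approximate each pre-activation by a Gaussian, and train the weight means. Integrating over the Gaussian gives a deterministic surrogate (Soudry et al., 2014). Sampling from it gives a surrogate based on the local reparameterisation trick, or LRT (Shayer et al., 2018).

Stamatescu et al. (2020), abbreviated SGLFW below, analysed these surrogates with the signal propagation theory of Poole et al. (2016) and Schoenholz et al. (2017). Let $\sigma_m^2$ and $\sigma_b^2$ be the initial variances of the weight means and the biases. Their main result consists of three claims about the infinite-width limit:

- The critical points of the deterministic surrogate are the solutions of two explicit scalar equations.
- The LRT surrogate with stochastic binary weights and neurons has no critical point.
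- The LRT surrogate with stochastic binary weights and continuous $\tanh$ neurons is critical exactly at $(\sigma_b^2,\sigma_m^2)=(0,1)$.

Theirs is the only proof we know. Most of its work lies in their Appendix C, which derives a recursion for the correlation $c$ and differentiates it under a double Gaussian integral. This produces a factor $(1-c^2)^{-1/2}$, singular at the point of interest $c=1$. Two integrations by parts, involving the second derivative of the activation, remove the singularity. The LRT recursions are derived separately, and the existence of a critical point for the deterministic surrogate is left to numerics.

This note makes two contributions. The first is a shorter proof. In terms of the mean squared distance between two signals, a layer has a gain and an offset, and one difference quotient gives these for all three surrogates. The claims can then be read from a table. For $\tanh$, a one-line identity replaces the numerical step.

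The second is a correction. For activations $\tanh(\kappa x)$ and $\operatorname{erf}(\kappa x)$ with $\kappa>0$, the deterministic surrogate can be critical if and only if the slope at the origin is at least one. At slope one, the critical set is a single point.

Several ingredients are borrowed. Reading the correlation slope as a stretch factor for small perturbations, and moving an input around a circle, both go back to Poole et al. (2016). Roberts et al. (2022) call this factor the perpendicular susceptibility. Schoenholz et al. (2017) observed that dropout removes the fixed point $c=1$, and Pretorius et al. (2018) treat more general noise. Hayou et al. (2019) give the analogue of the two scalar equations for standard networks. Once our table is in hand, the closing deductions for the two LRT claims are essentially those of SGLFW.

**Paper outline:** Section 2 defines the surrogates. Section 3 contains the whole proof of the three claims. Section 4 treats rescaled activations and compares with the reported numerics. Section 5 discusses the scope of the results, and the appendix covers three side cases.

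## 2 Binary networks and their surrogates

### 2.1 Stochastic binary layers

Consider one unit with bias $b$ and $N$ independent weights in $\{\pm1\}$, with means $M_j\in[-1,1]$. Its $j$th input neuron has field $u_j$ and mean output $\phi(u_j)\in[-1,1]$. The input neurons are either independent $\pm1$ variables, or continuous, in which case they output $\phi(u_j)$ itself.

With the usual $N^{-1/2}$ scaling, the pre-activation has mean and variance

$$
\bar h=\frac1{\sqrt N}\sum_j M_j\phi(u_j)+b,\qquad
\Sigma=\begin{cases}\dfrac1N\sum_j\big(1-M_j^2\phi(u_j)^2\big)&\text{binary neurons,}\\[2mm]
\dfrac1N\sum_j(1-M_j^2)\,\phi(u_j)^2&\text{continuous neurons.}\end{cases}\tag{1}
$$

### 2.2 Surrogate networks

The field passed to the next layer is

$$
h=\bar h/\sqrt\Sigma\quad\text{(deterministic surrogate, binary neurons)},\qquad
h=\bar h+\epsilon\sqrt\Sigma\quad\text{(LRT)}.\tag{2}
$$

The noise $\epsilon\sim\mathcal N(0,1)$ is drawn afresh for each unit and each input. These are the models analysed in Section 3 of SGLFW. A constant factor in front of the deterministic field can be absorbed into $\phi$.

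At initialisation the $M_j$ are i.i.d., with any law on $[-1,1]$ of mean zero and variance $\sigma_m^2$, and $b\sim\mathcal N(0,\sigma_b^2)$. All parameters and noises are independent. Throughout, therefore,

$$(\sigma_b^2,\sigma_m^2)\in[0,\infty)\times[0,1].$$

**Assumption 1:** *The function $\phi:\mathbb R\to[-1,1]$ is Lipschitz, is $C^1$ near $0$, and satisfies $|\phi(0)|<1$.*

This covers every rescaled $\tanh$ and $\operatorname{erf}$. Claim 2 will not need it.

## 3 Signal propagation theory for the three surrogates

### 3.1 Forward propagation of distances

Feed two inputs to the network, and mark quantities belonging to the second with a tilde. In the mean field description, the incoming pairs $(u_j,\tilde u_j)$ are independent copies of a centred Gaussian pair $(u,\tilde u)$, with common variance $q$ and correlation $c$. They are independent of the current layer's parameters. Put

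$$d=\mathbb E(u-\tilde u)^2=2q(1-c).$$

We write $q^+,c^+,d^+$ for the same quantities under the limiting law of $(h,\tilde h)$ as $N\to\infty$.

**Definition 1:** *A point $(\sigma_b^2,\sigma_m^2)$ is critical if, at some fixed point $q^*$ of $q\mapsto q^+$, the map $c\mapsto c^+$ fixes $c=1$ and has slope $\chi_1=1$ there.*

At a fixed point $q^*>0$, the same affine change of variable takes $c$ to $d$ and $c^+$ to $d^+$. So if we expand at $d=0$,

$$d^+=\nu(q)+\chi(q)\,d+o(d),$$

then criticality means

$$\nu(q^*)=0,\qquad \chi(q^*)=1.\tag{3}$$

When $q^*=0$ the correlation is undefined. As SGLFW do in their Claim 3, we then evaluate the conditions in the limit $q\downarrow0$. Zero-variance critical points are also standard for ordinary $\tanh$ networks (Roberts et al., 2022).

### 3.2 Signal propagation equations

Define

$$A=\mathbb E\,\phi(u)^2,\qquad B=\mathbb E\,\phi'(u)^2,\qquad D=\mathbb E\big(\phi(u)-\phi(\tilde u)\big)^2.$$

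The first two depend only on $q$. Under Assumption 1 they tend to $\phi(0)^2$ and $\phi'(0)^2$ as $q\downarrow0$, and $A<1$ for every $q\ge0$.

**The wide limit.** By the law of large numbers, $\Sigma$ and $\tilde\Sigma$ both converge to

$$
v=1-\sigma_m^2A\quad\text{(binary neurons)},\qquad v=(1-\sigma_m^2)A\quad\text{(continuous neurons)}.
$$

The vectors $M_j\big(\phi(u_j),\phi(\tilde u_j)\big)$ are i.i.d., bounded and centred. By the central limit theorem, the two mean fields in (1) converge to a centred Gaussian pair, with common variance $\sigma_m^2A+\sigma_b^2$ and mean squared distance $\sigma_m^2D$.

By Slutsky's theorem, the deterministic surrogate divides this pair by $\sqrt v>0$, while the LRT adds an independent $\mathcal N(0,v)$ variable to each coordinate. Hence

$$
(q^+,d^+)=\begin{cases}
\big(\sigma_m^2A+\sigma_b^2,\ \ \sigma_m^2D\big)/v&\text{deterministic,}\\[1mm]
\big(\sigma_m^2A+\sigma_b^2+v,\ \ \sigma_m^2D+2v\big)&\text{LRT.}
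\end{cases}\tag{4}
$$

The summands belonging to different units are uncorrelated, so any finite set of units has independent Gaussian limits. The mean field description therefore passes to the next layer.

**The gain.** Let $q>0$ and $c=\cos t$. With independent standard Gaussians $z_1,z_2$, write

$$u=\sqrt q\,z_1,\qquad \tilde u=\sqrt q\,(z_1\cos t+z_2\sin t).$$

A Lipschitz function is differentiable almost everywhere, so the chain rule gives, almost surely,

$$\frac{\phi(\tilde u)-\phi(u)}{t}\longrightarrow\sqrt q\,z_2\,\phi'(u)\qquad(t\downarrow0).$$

The quotient is at most $\operatorname{Lip}(\phi)\sqrt q\,(|z_1|+|z_2|)$ in absolute value. Dominated convergence and the independence of $z_2$ and $u$ give $D/t^2\to qB$. Since $d/t^2\to q$,

$$D=Bd+o(d).\tag{5}$$

Substituting (5) into (4) gives the following table.

| Surrogate | $q^+$ | offset $\nu$ | gain $\chi$ |
|---|---|---|---|
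| Deterministic | $\dfrac{\sigma_m^2A+\sigma_b^2}{1-\sigma_m^2A}$ | $0$ | $\dfrac{\sigma_m^2B}{1-\sigma_m^2A}$ |
| LRT, binary neurons | $1+\sigma_b^2$ | $2(1-\sigma_m^2A)$ | $\sigma_m^2B$ |
| LRT, continuous neurons | $A+\sigma_b^2$ | $2(1-\sigma_m^2)A$ | $\sigma_m^2B$ |

### 3.3 Critical points: deterministic surrogate

**Claim 1:** *Under Assumption 1, the deterministic surrogate is critical with fixed point $q^*$ if and only if*

$$
\sigma_m^2=\frac1{A+B},\qquad q^*=\sigma_b^2+(1+\sigma_b^2)\frac AB,\tag{6}
$$

*where $A$ and $B$ are evaluated at $q^*$. For $\phi=\tanh$ there is exactly one critical point, $(\sigma_b^2,\sigma_m^2)=(0,1)$, and it has $q^*=0$.*

*Proof:* The offset vanishes. The condition $\chi=1$ reads $\sigma_m^2B=1-\sigma_m^2A$, which is the first equation. When it holds, $B>0$ and

$$q^+=\frac{\sigma_m^2A+\sigma_b^2}{\sigma_m^2B}=\frac{A+\sigma_b^2(A+B)}{B},$$

so $q^+=q^*$ is the second equation.

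For $\phi=\tanh$ we have $\phi'=1-\phi^2$, and so

$$\phi^2+\phi'^2=1-\phi^2(1-\phi^2)\le1,$$

with equality only at the origin. Since $\sigma_m^2\le1$, the first equation holds exactly when $\sigma_m^2=1$ and $q^*=0$. Then $A=0$ and $B=1$, and the second holds exactly when $\sigma_b^2=0$. ∎

The printed statement in SGLFW omits the parentheses around $A+B$. Their own recursions give (6).

### 3.4 Critical points: LRT surrogates

**Claim 2:** *Let $\phi:\mathbb R\to[-1,1]$ be measurable, with $|\phi|<1$ on a set of positive Lebesgue measure. Then the LRT surrogate with binary weights and neurons has no critical point.*

*Proof:* The LRT case of (4) used only that $\phi$ is bounded and measurable. It gives $q^*=1+\sigma_b^2>0$, so $A<1$. At $d=0$ it gives $d^+=2(1-\sigma_m^2A)>0$, so $c=1$ is not fixed. ∎

The hypothesis holds for the mean of every neuron $\operatorname{sign}(h+L)$ with non-constant noise $L$, because both outputs have positive probability for $h$ in some interval. Appendix A.2 covers the noiseless neuron.

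**Claim 3:** *The LRT surrogate with binary weights and continuous $\tanh$ neurons has exactly one critical point, $(\sigma_b^2,\sigma_m^2)=(0,1)$, and it has $q^*=0$.*

*Proof:* We have $\phi'^2\le1$, with equality only at the origin. So $\chi=\sigma_m^2B$ equals $1$ exactly when $\sigma_m^2=1$ and $q^*=0$. For $\sigma_m^2=1$ the offset vanishes at every $q$. Finally, $0$ is a fixed point of $q^+=A+\sigma_b^2$ exactly when $\sigma_b^2=0$. ∎

This completes the proof of the three claims.

## 4 Comparison with the numerical results

On numerical evidence, SGLFW remark that the deterministic surrogate has a critical set near $(0,1)$, consisting of more than one point, for each neuron model they consider. The pointwise bound used for $\tanh$ in Claim 1 extends to these models, and lets us check the remark.

**Claim 4:** *Let $\phi(x)$ be $\tanh(\kappa x)$ or $\operatorname{erf}(\kappa x)$ with $\kappa>0$, and put $\lambda=\phi'(0)$. The deterministic surrogate has $\chi(q)\le\sigma_m^2\lambda^2$ for all $q\ge0$. Its critical set is empty if $\lambda<1$, equals $\{(0,1)\}$ if $\lambda=1$, and contains $(0,\lambda^{-2})$ if $\lambda>1$.*

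*Proof:* We first show that

$$\phi'(x)^2\le\lambda^2\big(1-\phi(x)^2\big),\quad\text{strictly for }x\ne0.\tag{7}$$

For $\tanh(\kappa x)$ this follows from $\phi'=\lambda(1-\phi^2)$.

For $\operatorname{erf}(\kappa x)$, put $y=\kappa|x|$, so that $\phi'^2=\lambda^2e^{-2y^2}$. We use the classical comparison of a square with a disc (see Pólya, 1949, for a sharper form). Under the density $\pi^{-1}e^{-|w|^2}$ on $\mathbb R^2$, the square $[-y,y]^2$ has mass $\operatorname{erf}(y)^2$. Its circumscribed disc has mass $1-e^{-2y^2}$, which is strictly larger when $y>0$. This proves (7).

Averaging (7) gives

$$B\le\lambda^2(1-A)\le\lambda^2(1-\sigma_m^2A).$$

Hence $\chi\le\sigma_m^2\lambda^2$, strictly if $q>0$ and $\sigma_m^2>0$. This excludes criticality for $\lambda<1$. For $\lambda=1$ it forces $\sigma_m^2=1$ and $q^*=0$, and hence $\sigma_b^2=0$. Conversely, for $\lambda\ge1$ the point $(0,\lambda^{-2})$ has the fixed point $q^*=0$, where $\chi=1$. ∎

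The numerical remark therefore needs amending. The activations $\operatorname{erf}(x/4)$ and $\operatorname{erf}(x/2)$, named in the caption of their Figure 3, have no critical point with $\sigma_m^2\le1$. For $\tanh$ there is exactly one. Their Appendix D.1 comes close to this conclusion, reporting inadmissible solutions $\sigma_m^2>1$ once $\sigma_b^2$ exceeds $10^{-20}$.

Exact Gaussian integration of a sign neuron gives $\phi(x)=\operatorname{erf}(x/\sqrt2)$, for which $\lambda^2=2/\pi$. Its correlation depth scale $\xi_c=-1/\log\chi_1$ is thus at most $1/\log(\pi/2)<2.3$. Blumenfeld et al. (2019) found the same bound $2/\pi$ for the slope at the stable fixed point of an ordinary network with sign activations.

## 5 Discussion

The two classes of surrogate differ in what they do with the variance $v$ of the binary layer. The deterministic surrogate divides by it, which changes the gain but keeps identical signals identical. The LRT adds it as noise, which separates identical signals by a mean squared distance $2v$. Noisy binary neurons always leave $v>0$, whereas continuous neurons give $v=0$ once the weight means are $\pm1$.

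For unscaled $\tanh$, the advice of SGLFW to use zero biases and weight means $\pm1$ is thus exact for both surrogates that can be critical. For the deterministic surrogate with a rescaled activation, the advice depends on the slope at the origin, as Claim 4 shows.

Like the original claims, these results concern the mean field limit at initialisation. The link to trainability is supported by the experiments of SGLFW and is not proved here.

## References

Y. Blumenfeld, D. Gilboa and D. Soudry. A mean field theory of quantized deep networks: the quantization-depth trade-off. *NeurIPS*, 2019. arXiv:1906.00771.

S. Hayou, A. Doucet and J. Rousseau. On the impact of the activation function on deep neural networks training. *ICML*, 2019. arXiv:1902.06853.

G. Pólya. Remarks on computing the probability integral in one and two dimensions. *Proceedings of the Berkeley Symposium on Mathematical Statistics and Probability*, 1949.

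B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein and S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. *NeurIPS*, 2016.

A. Pretorius, E. Van Biljon, S. Kroon and H. Kamper. Critical initialisation for deep signal propagation in noisy rectifier neural networks. *NeurIPS*, 2018. arXiv:1811.00293.

D. A. Roberts, S. Yaida and B. Hanin. *The Principles of Deep Learning Theory*. Cambridge University Press, 2022. arXiv:2106.10165.

S. S. Schoenholz, J. Gilmer, S. Ganguli and J. Sohl-Dickstein. Deep information propagation. *ICLR*, 2017. arXiv:1611.01232.

O. Shayer, D. Levi and E. Fetaya. Learning discrete weights using the local reparameterization trick. *ICLR*, 2018.

D. Soudry, I. Hubara and R. Meir. Expectation backpropagation: parameter-free training of multilayer neural networks with continuous or discrete weights. *NeurIPS*, 2014.

G. Stamatescu, F. Gerace, C. Lucibello, I. Fuss and L. B. White. Critical initialisation in continuous approximations of binary neural networks. *ICLR*, 2020. arXiv:1902.00177.

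## A Supplementary remarks

The proofs of Claims 1–4 do not use this appendix.

### A.1 Remark: the zero-variance fixed point attracts every input

Take $\phi=\tanh$, $(\sigma_b^2,\sigma_m^2)=(0,1)$ and $q>0$. From $\cosh x\le e^{x^2/2}$ we get

$$1-A=\mathbb E\cosh^{-2}u\ \ge\ \mathbb E\,e^{-u^2}=(1+2q)^{-1/2}.$$

Therefore

$$A\le\frac{A}{1-A}\le\sqrt{1+2q}-1<q.$$

The first two expressions are the variance maps in Claims 3 and 1 respectively. Both are continuous, so their iterates decrease to $0$ from any starting value. The fixed point found in those claims is thus the only one, and the mean field variance converges to it.

### A.2 Remark: the LRT with noiseless sign neurons

For $\phi=\operatorname{sign}$, equation (4) gives $q^*=1+\sigma_b^2$, and $A=1$. So $c=1$ is fixed only if $\sigma_m^2=1$. In that case, rotation invariance of $(z_1,z_2)$ gives

$$d^+=4\,\mathbb P(u\tilde u<0)=4t/\pi,$$

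whereas $d\sim q^*t^2$. The slope at $c=1$ is infinite, so there is again no critical point. This is the divergence found for binary networks in Appendix F of SGLFW.

### A.3 Remark: latent noise in the denominator

One may retain a latent noise variance $\alpha^2>0$ in the deterministic field, so that $h=\bar h/\sqrt{\alpha^2+\Sigma}$. Section 3.2 then applies with the divisor $v$ replaced by $\alpha^2+v$, and the condition $\chi=1$ becomes

$$\sigma_m^2(A+B)=1+\alpha^2.$$

For the activations of Claim 4 with $\lambda\le1$, inequality (7) gives $A+B\le1$, so this variant has no critical point.
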